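# The Cost of Intermediate Hierarchical Clustering in Asymmetric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical clustering methods for asymmetric networks that satisfy the axioms of value and transformation lie between two extremes, reciprocal and nonreciprocal clustering. For both extremes, the resolutions at which a given node merges with the other $n-1$ nodes solve a system of $O(n^2)$ min-max equations, and they can be found by message passing. This paper shows that these properties characterize the extremes and their grafts. An admissible method computed by min-max systems of size $o(n^3/\log^3 n)$ must be reciprocal below a fixed resolution and nonreciprocal from that resolution on. Every other method that is determined resolution by resolution needs nearly cubic size, even with arbitrary nondecreasing binary operations, and no anonymous message passing algorithm computes it. For excisive methods this is already true of a single merge resolution. For semi-reciprocal clustering the exact order in the min-max algebra is $n^3$. The lower bounds are unconditional. The classification rests on a rigidity theorem for a multivalued version of the axiom of transformation.

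## I. Introduction

When dissimilarities are directed, natural axioms no longer single out one hierarchical clustering method. Carlsson, Mémoli, Ribeiro, and Segarra [1] call a method admissible if it satisfies an axiom of value and an axiom of transformation. They prove that all admissible methods lie between reciprocal clustering, where influence travels back and forth along one chain, and nonreciprocal clustering, where it travels around loops of any length. They construct several families in between, and their economic data favor one of these, semi-reciprocal clustering. Later work develops these families [2] and describes further methods through representing networks [3], [4].

The algorithms in [1] are matrix computations in the min-max dioid algebra, with nearly cubic cost. The two extremes also have cheaper algorithms, because they reduce to searching for minimax chains from one node. It is natural to look for a method that keeps this advantage while being less strict than one extreme and less permissive than the other. We show that within the dioid algebra the only such methods switch from one extreme to the other at a fixed resolution. The rest of this section previews the results.

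### A. Lower bounds

We study the computation of one *row* of the output ultrametric, which lists the resolutions at which a source node merges with each other node. We allow recursive systems of equations, so that both matrix powers and Bellman iterations are covered (Section III). One of the grafting families of [1], which has the two extremes as endpoints, needs only $O(n^2)$ equations. We prove that every other admissible method needs $\Omega(n^3/\log^3 n)$ dioid equations (Sections VI and VII). For the semi-reciprocal and algorithmic intermediate families we remove the logarithms and obtain $\Theta(n^3)$. Thus, for fixed parameters, one row costs as much as the whole dendrogram.

A parallel classification holds for anonymous message passing from a marked source (Section V). Here the obstacle is absolute, since no number of rounds and no message size suffices. This model includes graph neural networks designed to generalize Bellman iterations [5].

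### B. A multivalued axiom of transformation

The lower bounds must apply to methods about which we know only the axioms. We therefore extract a hard instance from the method itself (Section IV). Cheap algorithms cannot tell a dissimilarity-reducing map from a multivalued map that reduces dissimilarities one pair of nodes at a time. We show that a method respecting such maps is unable to stop between the extremes. One nonreciprocal merge, in any network, forces it to merge directed cycles of every length.

### C. Earlier work

Cubic monotone lower bounds are classical for Boolean matrix multiplication [6], and hence for the quasi-clustering method of [1]; see also [7]. That problem has $n^2$ independent outputs. Alon and Boppana [8] proved the bound $\Omega(n^3/\log^3 n)$ for detecting triangles. Reductions from such problems apply to individual methods, and we know of no earlier bound that covers all intermediate methods.

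Our multivalued maps are a variant of the fractional homomorphisms of Butti and Dalmau [9], who relate them to color refinement and distributed constraint satisfaction. The proof of Theorem 2 follows their decomposition and Angluin's covering argument [10]. The proof of Theorem 3 adapts the approximation method [11], [8] to recursive systems. It is close in spirit to the lifting theorem of [12], and real-valued gates go back to [13]. Theorem 4 combines the Karchmer–Wigderson path argument [14] with the density-restoring partition of [15]. The new contributions are the rigidity theorem (Theorem 1), the classifications it yields, and the tight bound for semi-reciprocal clustering.

## II. Preliminaries

A network $(X,A_X)$ is a finite set with a function $A_X:X\times X\to[0,\infty)$ that vanishes exactly on the diagonal. A method $\mathcal H$ assigns to each network an ultrametric $u_X$ on $X$. The clusters at resolution $\delta$ are the classes of the relation $u_X\le\delta$. The method is *admissible* if it satisfies two axioms.

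> *(A1) Axiom of Value.* Two nodes forming a network with dissimilarities $\alpha$ and $\alpha'$ merge at resolution $\max(\alpha,\alpha')$.
>
> *(A2) Axiom of Transformation.* If $\phi:X\to Y$ satisfies $A_Y(\phi(x),\phi(x'))\le A_X(x,x')$ for all $x,x'$, then $u_Y(\phi(x),\phi(x'))\le u_X(x,x')$ for all $x,x'$.

The cost of a chain is the largest dissimilarity among its links. The reciprocal ultrametric $u^{\rm R}_X(x,x')$ is the least cost of a chain from $x$ to $x'$ in $\bar A_X=\max(A_X,A_X^T)$. The nonreciprocal ultrametric $u^{\rm NR}_X(x,x')$ is the larger of the least costs in $A_X$ from $x$ to $x'$ and from $x'$ to $x$. By [1, Theorem 4], every admissible method satisfies

$$u^{\rm NR}_X\le u_X\le u^{\rm R}_X. \tag{1}$$

By a *graft* we mean a method of the form

$$u_X=\min\big(u_X^{\rm R},\ \max(\beta,u_X^{\rm NR})\big),\qquad \beta\in[0,\infty]. \tag{2}$$

For $0<\beta<\infty$ this is the method $\mathcal H^{\rm R/R_{\max}}(\beta)$ of [1]. The values $\beta=0$ and $\beta=\infty$ give nonreciprocal and reciprocal clustering.

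Write $A^{(\ell)}$ for matrix powers with sum $\min$ and product $\max$. The algorithmic intermediate method $\mathcal H^{\ell,\ell'}$ outputs $\big(\max(A_X^{(\ell)},(A_X^T)^{(\ell')})\big)^{(n-1)}$, where $n=|X|$. It is admissible [1], and $\mathcal H^{\ell,\ell}$ is the semi-reciprocal method $\mathcal H^{{\rm SR}(\ell+1)}$.

Two further properties appear in some of our statements.

> *(P1) Levelwise.* For each $\delta$, the clusters at resolution $\delta$ depend only on the digraph of pairs with $A_X(x,x')\le\delta$.
>
> *(P2) Connected clusters.* Each cluster at resolution $\delta$ induces a connected subgraph of the undirected graph of pairs with $\min(A_X(x,x'),A_X(x',x))\le\delta$.

Grafts and the methods $\mathcal H^{\ell,\ell'}$ are levelwise. A method is *excisive* [3] if applying it to the subnetwork on any cluster reproduces the original ultrametric there. Applying (1) to that subnetwork shows that excisive admissible methods satisfy (P2).

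### A. Testing a method on digraphs

In a digraph we write $x\to x'$ if there is an arc from $x$ to $x'$ or if $x=x'$. We write $x\leftrightarrow x'$ if this holds in both directions. A homomorphism is a map preserving $\to$, so it may collapse arcs.

A *test* is a triple $0<\alpha\le\delta<\gamma$. Given a test, we regard a digraph $G$ as the network with dissimilarity $\alpha$ on arcs and $\gamma$ on the other pairs of distinct nodes. We write $x\sim_G x'$ if $\mathcal H$ puts $x$ and $x'$ in one cluster at resolution $\delta$. For admissible $\mathcal H$, axiom (A2) and (1) give two facts.

* **(F1)** Homomorphisms preserve $\sim$.
* **(F2)** If $x\leftrightarrow x'$ then $x\sim x'$. If $x\sim x'$ then $x$ and $x'$ are in the same strong component.

The test is *reciprocal* if, in every digraph, $\sim$ is the transitive closure of $\leftrightarrow$. It is *nonreciprocal* if, in every digraph, the clusters are the strong components. Otherwise it is *intermediate*.

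**Lemma 1.** *A levelwise admissible method that is not a graft has an intermediate test.*

*Proof:* See Appendix A.

## III. Models of Computation

We consider two problems on networks with a fixed node set $X$ of size $n$. The *row problem* asks for $u_X(s,x)$ for a given source $s$ and all $x\neq s$. The *entry problem* asks for $u_X(s,t)$ for one given pair.

A *monotone system* of size $L$ consists of unknowns $z_1,\dots,z_L$ and equations

$$z_i=f_i(w_i,w_i'). \tag{3}$$

Each argument is an unknown or an entry of $A_X$, and each $f_i:[0,\infty]^2\to[0,\infty]$ is nondecreasing in both arguments. Circular dependence is allowed. We call unknowns and entries collectively *variables*. The system is solved by simultaneous iteration starting from $z_i=\infty$, and the answers are the final values of designated unknowns. We require stabilization within $L^c$ rounds, where $c\ge1$ is any constant independent of $n$. Every straight-line program with nondecreasing binary operations is such a system.

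A *dioid system* is one in which each $f_i$ is $\min$, $\max$, or a constant. Fix $\delta$ and call a variable *true* if its value is at most $\delta$. The iteration then becomes a Boolean one, with $\min$ acting as OR and $\max$ as AND, in which unknowns can only change from false to true. Hence dioid systems stabilize within $L$ rounds. It also follows that *a method whose rows or entries are computed by dioid systems for all $n$ is levelwise*.

In a *message passing algorithm*, each node starts in a state that records $n$ and whether the node is $s$. In the entry problem it also records whether the node is $t$. In each round, node $x$ replaces its state by a function of that state and of the multiset

$$\big\{\!\!\big\{\,(\text{state of }x',\,A_X(x,x'),\,A_X(x',x)) : x'\ne x\,\big\}\!\!\big\}.$$

The function is common to all nodes but otherwise arbitrary. Each relevant node $x$ must eventually announce $u_X(s,x)$, as a function of its state. There is no limit on the states or the number of rounds.

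**Proposition 1.** *The row problem of every graft is solved by dioid systems of size $O(n^2)$ and by message passing.*

*Proof:* For $M\in\{A_X,A_X^T,\bar A_X\}$ consider the equations

$$d^M_s=0,\qquad d^M_x=\min_{x'\neq x}\max\big(d^M_{x'},M(x',x)\big)\quad(x\ne s). \tag{4}$$

They can be written with $O(n^2)$ binary operations. At threshold $\delta$, the unknown $d_x^M$ becomes true exactly when some chain from $s$ to $x$ has cost at most $\delta$ in $M$. So the final values are the least chain costs. Then $u_X^{\rm R}(s,x)=d_x^{\bar A_X}$ and $u_X^{\rm NR}(s,x)=\max(d_x^{A_X},d_x^{A_X^T})$, and (2) gives the row. Iterating (4) for $n$ rounds is a message passing algorithm. ∎

## IV. Multivalued Axiom of Transformation

A *$q$-fold map* $\Phi$ from $(X,A_X)$ to $(Y,A_Y)$ assigns to each $x\in X$ a list $(\Phi(x)_j)_j$ of $q$ nodes of $Y$, with repetitions allowed. For all distinct $x,x'$ there must be a permutation $\pi$ such that, for every $j$,

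$$A_Y(\Phi(x)_j,\Phi(x')_{\pi(j)})\le A_X(x,x'),\qquad A_Y(\Phi(x')_{\pi(j)},\Phi(x)_j)\le A_X(x',x). \tag{5}$$

Permutations for different pairs need not be related. For digraphs, (5) says that the two lists can be matched so that every matched pair reproduces the arcs between $x$ and $x'$. We say that $\Phi$ *pins* $x$ to $y$ if all members of $\Phi(x)$ equal $y$.

> *(A2\*) Multivalued Axiom of Transformation.* If a $q$-fold map $\Phi$ pins $s$ to $s'$, then $u_Y(s',y)\le u_X(s,x)$ for every $x$ and every member $y$ of $\Phi(x)$.

The case $q=1$ is (A2). Grafts satisfy (A2\*). Indeed, starting from $y$ and following the permutations, a chain between $s$ and $x$ in either direction lifts to a chain between $s'$ and $y$ of no greater cost. The same holds for costs in $\bar A$. Thus $u^{\rm R}$ and $u^{\rm NR}$ satisfy the inequality, and so does (2).

**Definition 1.** Fix a test. An *obstruction* $(G,B,\Phi,s,t)$ consists of digraphs $G$ and $B$, nodes $s\sim_G t$, and a $q$-fold map $\Phi$ from $G$ to $B$. The map pins $s$ to a node whose cluster in $B$ contains no member of $\Phi(t)$. The obstruction is *pinned* if $\Phi$ also pins $t$.

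An obstruction violates (A2\*). The next theorem shows that every departure from the two extremes produces one.

**Theorem 1.** *Every intermediate test of an admissible method has an obstruction. If the method satisfies (P2), there is a pinned obstruction.*

*Proof:* We first extract two digraphs from the method.

Since the test is not nonreciprocal, some strong component contains two different clusters. Hence some arc on a directed cycle has its ends in different clusters. Let $k$ be the length of that cycle. By (F2), $k\ge3$. Let $C_k$ be the digraph on $\mathbb Z_k$ with arcs $a\to a+1$. By (F1),

$$0\not\sim_{C_k}1. \tag{6}$$

Since the test is not reciprocal, some digraph has nodes $\sigma\sim\sigma'$ that are not joined by a chain of $\leftrightarrow$ links. Let $S$ be the set of nodes joined to $\sigma$ by such chains, and let $T$ be its complement. Add all arcs inside $S$ and all arcs inside $T$, and call the result $F$. By (F1) and (F2), *$F$ is a single cluster*. By construction, *no $\leftrightarrow$ link joins $S$ to $T$*.

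Next we define a digraph $K$. For $|i|\le k-1$, its *layer* $i$ consists of the nodes $(i,a)$ with $a\in\mathbb Z_k$. Call $(i,i')$ an *outward step* if $i$ and $i'$ are consecutive layers with $|i'|=|i|+1$. For each outward step and each $a$, include the arcs

$$(i,a)\to(i',a),\qquad (i',a)\to(i,a+1). \tag{7}$$

Add a pole $o^+$ joined by $\leftrightarrow$ to all of layer $k-1$, and a pole $o^-$ joined likewise to layer $-(k-1)$. There are no other arcs. In particular, the reverses of the arcs (7) are absent. The rotation $a\mapsto a+1$ is an automorphism of $K$ that fixes the poles.

*Case 1: $(0,0)\sim_K(0,1)$.* Define lists of $k$ nodes of $C_k$ by

$$\Psi(i,a)_j=a+\Big\lfloor\frac{(|i|+1)j}{k}\Big\rfloor,\qquad \Psi(o^\pm)_j=j,\qquad j=0,\dots,k-1.$$

For an outward step put

$$\epsilon_j=\lfloor(|i|+2)j/k\rfloor-\lfloor(|i|+1)j/k\rfloor\in\{0,1\}.$$

The $j$th member of the list increases by $\epsilon_j$ along the first arc in (7) and by $1-\epsilon_j$ along the second. So the identity permutation satisfies (5) for both arcs. In layers $\pm(k-1)$ each list enumerates $\mathbb Z_k$, so it can be matched with the list of the pole by equality. Nonadjacent pairs impose no condition.

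Hence $\Psi$ is a $k$-fold map from $K$ to $C_k$. It pins $(0,a)$ to $a$. By (6), $(K,C_k,\Psi,(0,0),(0,1))$ is a pinned obstruction.

*Case 2: $(0,0)\not\sim_K(0,1)$.* If the cluster of $o^+$ met layer $0$, then by rotation it would contain all of that layer. Therefore

$$o^+\not\sim_K(0,a)\quad\text{for all }a. \tag{8}$$

We build a digraph $G$. For each outward step $(i,i')$ take a separate copy of $F$. Give the nodes of its part $T$ the *level* $i$, and give those of its part $S$ the level $i'$. Join any two nodes of equal level by $\leftrightarrow$. Add a node $s$ joined by $\leftrightarrow$ to all nodes of level $k-1$, and a node $t$ joined likewise to level $-(k-1)$. Each copy of $F$ lies in one cluster by (F1), so $G$ is a single cluster by (F2).

Let $\Phi$ pin $s$ to $o^+$ and $t$ to $o^-$, and assign to each node of level $i$ the list of all nodes in layer $i$. We check (5).

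* For two nodes of equal level, match equal members.
* For a pair involving $s$ or $t$, any matching works.
* Any other adjacent pair $v,v'$ has levels forming an outward step $(i,i')$ and lies in one copy of $F$. Exactly one arc joins it. If $v\to v'$, match $(i,a)$ with $(i',a)$. If $v'\to v$, match $(i',a)$ with $(i,a+1)$. Both choices work by (7).

So $\Phi$ is a $k$-fold map from $G$ to $K$. By (8), $(G,K,\Phi,s,v)$ is an obstruction for any node $v$ of level $0$.

Finally, every undirected path between the poles of $K$ meets layer $0$. Under (P2), (8) therefore implies $o^+\not\sim_K o^-$, and $(G,K,\Phi,s,t)$ is a pinned obstruction. ∎

In the next two sections we fix an obstruction $(G,B,\Phi,s,t)$ and let $V$ be the node set of $G$. For the row problem we put $P=\{s\}$. For the entry problem we take a pinned obstruction and put $P=\{s,t\}$. In both cases $\Phi$ pins every node of $P$.

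## V. Impossibility of Message Passing

**Theorem 2.** *If an admissible method has an intermediate test, no message passing algorithm solves its row problem. If the method also satisfies (P2), none solves its entry problem.*

*Proof:* We construct two digraphs on the node set $P\cup\big((V\setminus P)\times\{1,\dots,q\}\big)$, where $(v,j)$ is said to lie over $v$. Both keep the arcs of $G$ inside $P$. Both reproduce the arcs between $p\in P$ and $v\notin P$ on all pairs $p,(v,j)$.

For each pair of distinct $v,v'\notin P$, fix a permutation $\pi$ satisfying (5). The digraph $G_0$ reproduces the arcs between $v$ and $v'$ on the pairs $(v,j),(v',j)$. The digraph $G_1$ reproduces them on the pairs $(v,j),(v',\pi(j))$. There are no other arcs.

Let $\hat t$ be $(t,1)$ in the row problem and $t$ in the entry problem. The digraph $G_0$ contains a copy of $G$ in which $\hat t$ plays the role of $t$, so $s\sim_{G_0}\hat t$. Sending $(v,j)$ to $\Phi(v)_j$, and each node of $P$ to its pinned value, is a homomorphism from $G_1$ to $B$. So $s\not\sim_{G_1}\hat t$.

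In both digraphs, a node $(v,j)$ has exactly the following surroundings:

* for each $v'\notin P\cup\{v\}$, one node over $v'$ with the dissimilarities of the pair $v,v'$, and $q-1$ nodes over $v'$ with dissimilarities $(\gamma,\gamma)$;
* $q-1$ nodes over $v$ with dissimilarities $(\gamma,\gamma)$;
* each $p\in P$, with the dissimilarities of the pair $v,p$.

A node of $P$ has identical dissimilarities in the two digraphs. By induction on the round, the state of $(v,j)$ depends only on $v$, and every node has the same state in $G_0$ as in $G_1$. Thus $\hat t$ announces the same value in both. This is impossible, since one correct value is at most $\delta$ and the other exceeds $\delta$. ∎

## VI. Lower Bounds for Systems of Equations

### A. All intermediate methods

**Theorem 3.** *If an admissible method has an intermediate test, monotone systems for its row problem have size $\Omega(n^3/\log^3n)$. If the method also satisfies (P2), the same holds for its entry problem. The implied constant depends only on the method and on $c$.*

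*Proof:* Let $n$ be large, and consider a correct system of size $L\le n^3$. Let $d$ be the number of nodes of $B$ and put $m=\lfloor n/|V|\rfloor$. Choose disjoint *fibers* $X_v\subseteq X$ for $v\in V$, with $X_v=\{v\}$ for $v\in P$ and $|X_v|=m$ otherwise. Nodes outside the fibers are isolated in all digraphs below.

*Two families of inputs.* For $y\in\prod_vX_v$, let $G_y$ be the copy of $G$ on the nodes $y_v$, with no other arcs. Then $s\sim y_t$ in $G_y$.

Let $D(v)$ be the set of members of $\Phi(v)$. A *coloring* $\chi$ gives each $x\in X_v$ a color in $D(v)$. Let $\Omega$ be the set of colorings and $\mu$ the uniform measure on it. Let $B_\chi$ be the digraph in which $x\to x'$ when $\chi(x)\to\chi(x')$ in $B$. It maps homomorphically to $B$, so in $B_\chi$ the node $s$ is merged with no node of $X_t$.

By a *pair* we mean two nodes $x\in X_v$ and $x'\in X_{v'}$ with $v\ne v'$. A coloring is *legal* on this pair if $v\mapsto\chi(x)$, $v'\mapsto\chi(x')$ preserves the arcs of $G$ between $v$ and $v'$. By (5), every color at one end of a pair can be completed legally at the other end. In particular, $\chi$ is legal on a given pair with probability at least $d^{-2}$. It is always legal on a pair that meets $P$.

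*Removing rare colorings.* For a variable $w$, let $w(\chi)$ be its final value on $B_\chi$. Let $w^\tau(y)$ be its value after $\tau$ rounds on $G_y$, for $0\le\tau\le\lceil n^{3c}\rceil$. Define

$$Z(w,y,\tau)=\{\chi: w(\chi)>w^\tau(y)\}.$$

Let $\mathcal Z$ consist of these sets and their intersections with the events $\{\chi(x)=a\}$. Then $|\mathcal Z|\le n^C$ for a constant $C$. Put $\eta=n^{-C-1}$.

Start from $\Omega'=\Omega$. While some $Z\in\mathcal Z$ has $0<\mu(Z\cap\Omega')<\eta$, delete $Z$ from $\Omega'$. Each set is deleted at most once. At the end $\mu(\Omega')\ge1-1/n$, and each $Z\cap\Omega'$ with $Z\in\mathcal Z$ is empty or has measure at least $\eta$.

Call a set $Z$ *void* if $Z\cap\Omega'=\emptyset$. A pair *blocks* $Z$ if no coloring in $Z\cap\Omega'$ is legal on it. Let $E_w$ be the graph of all pairs that block some nonvoid set $Z(w,y,\tau)$. No such pair meets $P$. Put $r=\lceil d^2\ln(1/\eta)\rceil=O(\log n)$.

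**Claim 1.** *$E_w$ has maximum degree at most $r$ and at most $2r^2$ edges.*

For fixed $w$ the sets $Z(w,y,\tau)$ are nested. If all are void there is nothing to prove. Otherwise every pair in $E_w$ blocks the smallest nonvoid one, which we call $Z$.

Fix a node $x$ and a color $a$ such that $Z\cap\{\chi(x)=a\}$ is nonvoid. Each neighbor of $x$ in $E_w$ has a color that completes $a$ legally. That color is forbidden throughout $Z\cap\Omega'\cap\{\chi(x)=a\}$. By independence $\eta\le(1-1/d)^{\deg x}$, so $\deg x\le r$.

Likewise, a matching of $\nu$ edges in $E_w$ gives $\eta\le(1-d^{-2})^\nu$, so $\nu\le r$. The at most $2r$ nodes of a maximal matching meet all edges. This proves Claim 1.

*Bad copies.* Call $y$ *bad* for equation $i$ if the nodes of $y$ contain two distinct pairs $e\in E_{w_i}$ and $e'\in E_{w'_i}$. By Claim 1 there are at most $4r^3$ choices of $e,e'$ sharing a node, and at most $4r^4$ disjoint choices. A uniformly random $y$ is therefore bad for a given equation with probability at most

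$$4r^3/m^3+4r^4/m^4\le 8r^3/m^3. \tag{9}$$

**Claim 2.** *If $y$ is bad for no equation, then every $Z(w,y,\tau)$ is void or is blocked by a pair contained in $y$.*

Suppose $w$ is the entry at $(x,x')$. The set is empty unless $(x,x')$ is an arc of $G_y$, and in that case $\{x,x'\}$ blocks it.

For unknowns we use induction on $\tau$. At $\tau=0$ the value is $\infty$ and the set is empty. The final values on $B_\chi$ satisfy (3) and $f_i$ is nondecreasing, so

$$Z(z_i,y,\tau+1)\subseteq Z(w_i,y,\tau)\cup Z(w_i',y,\tau).$$

If one set on the right is void, the conclusion is inherited from the other. Otherwise the two sets are blocked by pairs of $y$ lying in $E_{w_i}$ and $E_{w_i'}$. These pairs coincide because $y$ is not bad, and the common pair blocks the union. This proves Claim 2.

Now let $z$ be the unknown designated for $u_X(s,y_t)$, and let $\tau$ be the last round. Then $z^\tau(y)\le\delta<z(\chi)$ for all $\chi$, so $Z(z,y,\tau)=\Omega$. This set is not void. No pair blocks it, because $\mu(\Omega')>1-d^{-2}$. By Claim 2, every $y$ is bad for some equation. Then (9) gives $L\ge m^3/(8r^3)$. ∎

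### B. A tight bound for semi-reciprocal clustering

The logarithms can be removed whenever strengthening a link inside a cluster can make the cluster grow. This is a failure of consistency in the sense of Kleinberg [16]. Precisely, call a test *inconsistent* if some digraph $B$ has nodes $p,p',t$ with $p\sim_B p'$ and $p\not\sim_B t$, such that $p\sim t$ once the arc $p\to p'$ is added.

**Theorem 4.** *If an admissible method has an inconsistent test, dioid systems for its row problem have size $\Omega(n^3)$.*

The proof uses the following form of the density-restoring partition of [15]. Let $I,J,K$ be disjoint sets of $m$ coordinates each, and let $\mu$ be uniform on $\Xi=\{0,1\}^I\times\{0,1\}^J\times\{0,1,2\}^K$. The *pattern* of $\xi\in\Xi$ at a triple $y=(i,j,k)\in I\times J\times K$ is $\xi_i\xi_j\xi_k$.

**Lemma 2.** *There is an absolute constant $\kappa$ with the following property. For every $Z\subseteq\Xi$ one can assign a set of coordinates $W(\xi)$ to each $\xi\in Z$ so that:*

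1. *$\sum_{\xi\in Z}\mu(\xi)\,|W(\xi)|^3\le\kappa$;*
2. *for every $\xi\in Z$ and triple $y$, each pattern at $y$ that agrees with $\xi$ on $y\cap W(\xi)$ is the pattern of some element of $Z$.*

*Proof:* See Appendix B.

*Proof of Theorem 4:* Let $G$ be $B$ with the arc $p\to p'$ added. Form $\Gamma$ from a copy $B_1$ of $B$ and a disjoint copy $G_2$ of $G$ by adding $p_1'\leftrightarrow p_2$, where subscripts indicate the copy. Put $s=p_1$. Then $s\sim p_1'\sim p_2\sim t_2$ in $\Gamma$. Consider three maps from $\Gamma$ to $B$, all sending $s$ to $p$:

* $h_0$ is constant with value $p$;
* $h_1$ is the identity on $B_1$ and has the constant value $p'$ on $G_2$;
* $h_2$ has the constant value $p$ on $B_1$ and is the identity on $G_2$.

The first two are homomorphisms. The third preserves every arc except $p_2\to p_2'$.

Let $R$ be the set of nodes of $\Gamma$ other than $s,p_2,p_2'$. It contains $t_2$. Put $m=\lfloor n/|\Gamma|\rfloor$. In $X$, place the source $s$ together with $m$ copies of $p_2$ indexed by $I$, $m$ copies of $p_2'$ indexed by $J$, and $m$ copies of the set $R$ indexed by $K$. Leftover nodes are isolated. A triple $y=(i,j,k)$ selects a copy $\Gamma_y$ of $\Gamma$, which we regard as a digraph on $X$ with no other arcs.

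Given $\xi\in\Xi$, color $s$ with $p$, and color the copy indexed by each coordinate $e$ using $h_{\xi_e}$. Let $B_\xi$ have $x\to x'$ when the colors of $x$ and $x'$ are so related in $B$. On $\Gamma_y$, the patterns $000$, $111$, and $012$ produce the colorings $h_0$, $h_1$, and $h_2$ respectively.

Threshold a correct system at $\delta$. For each variable $w$, let $Z_w$ be the set of $\xi$ for which $w$ ends up false on $B_\xi$. Let $W_w$ be given by Lemma 2 applied to $Z_w$.

Fix $y=(i,j,k)$ and $\xi$ with pattern $012$ at $y$. Call a variable *separating* if it ends up true on $\Gamma_y$ and false on $B_\xi$. The output for the $k$th copy of $t_2$ is separating, since that node has color $t$.

A separating unknown has a separating argument that becomes true on $\Gamma_y$ at an earlier round. For an OR, take an argument that made it true. For an AND, take an argument that is false on $B_\xi$. Constants are never separating. We thus obtain a path of separating variables from the output to an entry of $A_X$. This must be the entry at $(i,j)$, the only arc of $\Gamma_y$ missing from $B_\xi$.

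Let $w$ be on this path. If $\xi'$ has pattern $000$ or $111$ at $y$, then $B_{\xi'}$ contains $\Gamma_y$, so $\xi'\notin Z_w$. By part 2 of Lemma 2, the pattern $012$ must disagree on $y\cap W_w(\xi)$ with both $000$ and $111$. That is,

$$k\in W_w(\xi)\qquad\text{or}\qquad\{i,j\}\subseteq W_w(\xi).$$

Either the first alternative holds along the whole path, or it holds nowhere, or its truth changes at some step. Accordingly, at least one of the following occurs.

* (a) $k\in W_w(\xi)$, where $w$ is the entry at $(i,j)$.
* (b) $\{i,j\}\subseteq W_w(\xi)$, where $w$ is the output for the $k$th copy of $t_2$.
* (c) $y\subseteq W_w(\xi)\cup W_{w'}(\xi)$ for some unknown $w$ and some argument $w'$ of its equation.

For random $\xi$, the expected number of triples with pattern $012$ is $m^3/12$. By part 1 of Lemma 2, the expected numbers of triples in (a) and (b) are at most $\kappa m^2$ and $\kappa m$. In (c) there are at most $2L$ choices of $(w,w')$. Each accounts for at most $(|W_w|+|W_{w'}|)^3\le4|W_w|^3+4|W_{w'}|^3$ triples. Therefore

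$$m^3/12\le\kappa m^2+\kappa m+16\kappa L,$$

and $L=\Omega(n^3)$. ∎

**Corollary 1.** *For fixed positive integers $\ell,\ell'$ with $\ell+\ell'\ge3$, the smallest dioid systems for the row problem of $\mathcal H^{\ell,\ell'}$ have size $\Theta(n^3)$. This includes every semi-reciprocal method other than reciprocal clustering.*

*Proof:* A constant number of matrix products, followed by (4), gives the upper bound.

In any test, $\sim$ is generated by the pairs $x,x'$ such that $x$ reaches $x'$ in at most $\ell$ arcs and $x'$ reaches $x$ in at most $\ell'$ arcs. Obtain $B$ from the cycle $C_{\ell+\ell'}$ by replacing the arc $0\to1$ with $0\leftrightarrow v\leftrightarrow1$, where $v$ is a new node. Then $0\sim_B1$. The nodes $2,\dots,\ell+\ell'-1$ are singleton clusters, since the only cycle through them has length $\ell+\ell'+1$.

Restoring the arc $0\to1$ merges $0$ with $\ell$ if $\ell\ge2$, and merges $1$ with $2$ if $\ell=1$. So the test is inconsistent, and Theorem 4 applies. ∎

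The order $n^3$ also suffices for all rows at once, by replacing (4) with the Floyd–Warshall recursion.

## VII. Characterization of the Inexpensive Methods

**Theorem 5.** *For a levelwise admissible method, the following are equivalent.*

1. *It is a graft.*
2. *It satisfies (A2\*).*
3. *Its row problem is solved by message passing.*
4. *Its row problem has dioid systems of size $O(n^2)$.*
5. *Its row problem has monotone systems of size $o(n^3/\log^3n)$.*

*If the method satisfies (P2), the equivalence also holds with "entry" in place of "row."*

*Proof:* Statement 1 implies the others by Proposition 1 and the discussion after (A2\*). If statement 1 fails, Lemma 1 gives an intermediate test. Then Theorem 1 refutes statement 2, Theorem 2 refutes statement 3, and Theorem 3 refutes statements 4 and 5. ∎

Methods computed by dioid systems are automatically levelwise. In the algebra of [1], the classification therefore needs no hypothesis beyond the two axioms.

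**Corollary 2.** *Suppose that the rows of an admissible method are computed by dioid systems. If the method is a graft, size $O(n^2)$ suffices. Otherwise size $\Omega(n^3/\log^3n)$ is necessary.*

Neither additional hypothesis in Theorem 5 can be dropped.

**Proposition 2.** *(i) Some admissible method that is not a graft satisfies statements 3 and 5. (ii) Some levelwise admissible method that is not a graft has an entry problem solved both by message passing and by dioid systems of size $O(n^2)$.*

*Proof:* See Appendix C.

## VIII. Conclusion

Reciprocal and nonreciprocal clustering bound the outputs of all admissible methods. We have shown that they are also distinguished by their cost. The table summarizes the results for the row problem.

| Method | Size of dioid systems | Message passing |
|---|---|---|
| Reciprocal, nonreciprocal, grafts (2) | $O(n^2)$ | possible |
| $\mathcal H^{\ell,\ell'}$ with $\ell+\ell'\ge3$, including semi-reciprocal | $\Theta(n^3)$ | impossible |
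| Every other levelwise admissible method | $\Omega(n^3/\log^3 n)$ | impossible |

The bounds concern the stated models. They do not apply to algorithms that branch on comparisons or use subtraction, such as those based on fast matrix multiplication, or to message passing with unique identifiers. Corollary 1 shows that the exponent three in Corollary 2 is best possible. We do not know whether the factor $\log^3n$ can be removed for methods that have no inconsistent test.

## Appendix A: Proof of Lemma 1

Suppose that no test is intermediate. By (P1) and the test $(\delta,\delta,\delta+1)$, at each resolution $\delta>0$ the method agrees on all networks with reciprocal clustering, or on all networks with nonreciprocal clustering. Let $\Delta$ be the set of resolutions of the second kind. The two kinds are told apart by whether $C_3$ is merged.

Let $\delta\in\Delta$ and $\delta'>\delta$. Give $C_3$ dissimilarity $\delta$ on its arcs and $\delta'+1$ elsewhere. It is merged at $\delta$, hence at $\delta'$, so $\delta'\in\Delta$.

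Let $\beta=\inf\Delta\in[0,\infty]$. If $0<\beta<\infty$, give $C_3$ dissimilarities $\beta$ and $\beta+1$. It is merged at every resolution in $(\beta,\beta+1)$, hence at $\beta$, so $\beta\in\Delta$.

Thus $u_X(x,x')\le\delta$ exactly when either $u^{\rm R}_X(x,x')\le\delta$, or both $\beta\le\delta$ and $u^{\rm NR}_X(x,x')\le\delta$. This is (2). ∎

## Appendix B: Proof of Lemma 2

Put $\lambda=1.02$, so that $\frac{11}{12}\lambda^3<1$. For a partial assignment $\rho$ of $|\rho|$ coordinates, let $\mu(\cdot\mid\rho)$ denote the conditional measure.

Start with $Z'=Z$. While $Z'$ is nonempty, choose $\rho$, possibly empty, that maximizes $\lambda^{-|\rho|}\mu(Z'\mid\rho)$. For the elements $\xi\in Z'$ that extend $\rho$, let $W(\xi)$ be the domain of $\rho$, and remove these elements from $Z'$.

Comparison with the empty assignment gives $\mu(Z')\le\lambda^{-|\rho|}$ at each step. Apply this at the first step with $|\rho|\ge h$. It shows that the elements with $|W(\xi)|\ge h$ have total measure at most $\lambda^{-h}$. Part 1 follows with $\kappa=\sum_{h\ge1}h^3\lambda^{-h}$.

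For part 2, consider the step at which $\xi$ is removed. There are at most $12$ assignments $\sigma$ to the coordinates of $y$ outside the domain of $\rho$. The positive number $\mu(Z'\mid\rho)$ is the average of the numbers $\mu(Z'\mid\rho,\sigma)$. By maximality, each of these is at most $\lambda^3\mu(Z'\mid\rho)$. If one vanished, the average would be at most $\frac{11}{12}\lambda^3\mu(Z'\mid\rho)$, a contradiction. So every $\sigma$ occurs together with $\rho$ in $Z'\subseteq Z$. ∎

## Appendix C: Proof of Proposition 2

(i) Apply nonreciprocal clustering to $\max(A_X,A_X^T/2)$. This preprocessing preserves dissimilarity-reducing maps and the larger dissimilarity of each pair, so the method is admissible. The equations (4) give quadratic monotone systems and a message passing algorithm. The cycle $C_3$ with dissimilarities $1$ and $\gamma$ merges at resolution $2$ when $\gamma=4$, and at resolution $4$ when $\gamma=8$. No single $\beta$ in (2) gives both values.

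(ii) In the digraph of pairs with $A_X\le\delta$, start from $\{x\}$ and repeatedly add any node that has both an arc from the current set and an arc into it. Call the result ${\rm cl}(x)$. If $x'\in{\rm cl}(x)$ then ${\rm cl}(x')\subseteq{\rm cl}(x)$. Hence the condition that $x'\in{\rm cl}(x)$ and $x\in{\rm cl}(x')$ is an equivalence relation. It grows with $\delta$ and defines a levelwise method.

Axiom (A1) is immediate. Axiom (A2) holds because, by induction, a homomorphism $\phi$ sends ${\rm cl}(x)$ into ${\rm cl}(\phi(x))$.

The least $\delta$ with $v\in{\rm cl}(s)$ is the final value of $d_v$ in the system

$$d_s=0,\qquad d_v=\max\Big(\min_{x\ne v}\max(d_x,A_X(x,v)),\ \min_{x\neq v}\max(d_x,A_X(v,x))\Big)\quad(v\neq s).$$

Running this once from $s$ and once from $t$ gives $u_X(s,t)$, either with $O(n^2)$ dioid equations or by message passing.

The method does not merge $C_3$. It does merge $s$ and $t$ in the four-node digraph with links $s\leftrightarrow a$ and $t\leftrightarrow b$ and arcs $s\to t$, $t\to a$, $b\to s$, where reciprocal clustering does not. So every test is intermediate, and the method is not a graft. ∎
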